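# On the Range of the Social Norm in an Opinion–Action Coevolution Model with Bounded Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the social norm, i.e., the average action, can keep moving in the opinion–action coevolution model with confidence threshold $\epsilon>0$ and decision weight $\phi\in(0,1)$. If the interaction digraph stabilizes with some agents acting as stationary leaders, all states are known to approach the leaders' convex hull. We show that, for a fixed number of agents, the persistent motion of every trajectory is $O(\epsilon)$. In large, specially arranged populations, however, the norm can sweep a fixed part of the hull forever, however small $\epsilon$ is. Suppose that the digraph stabilizes, that the leaders form a nonvanishing fraction of the population, and that their opinions are at least as extreme as all actions. We determine which intervals the norm can then sweep as $\epsilon\to0$. The supremum of their lengths is exactly $(1-\phi)/(3-\phi)$ times the length of the hull. For $\phi\le1/5$, this value holds without the extremeness assumption.

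## I. Introduction

Bounded-confidence models describe populations whose members listen only to those with similar views. The best known is the Hegselmann–Krause (HK) model [1], which reaches an equilibrium in finite time when all agents share one confidence threshold. Convergence survives the addition of agents who never move [2].

Song, Cvetkovic and Su [3] extended the HK model by separating private opinions from public actions. Each agent observes only actions, and its own action is a compromise between its opinion and the social norm. Song et al. [4] proved that, if the structure of the interaction digraph stabilizes, this model either reaches consensus or approaches the convex hull of some stationary leaders. The second outcome is called clustering in [4], but the theorem does not say what happens inside the hull.

Several related models are known to oscillate. These include general influence systems [5], models with contrarian rules [6], and HK models with heterogeneous radii [7]–[9]. Their oscillations rely on differences between agents or on modified interaction rules. The agents of [3] are identical and only take averages, and each opinion moves by at most $\epsilon$ per step. One might therefore expect any persistent motion to vanish with $\epsilon$. To our knowledge, the size of such motion has not been studied.

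In this work, we ask how much of the leaders' hull the norm can sweep forever. Our contributions are as follows.

First, with no assumption on the digraph, we bound the persistent motion of $n$ agents by a multiple of $\epsilon$ that depends only on $n$ and $\phi$.

Second, we derive an inequality, independent of $n$, for the interval swept by the norm. It assumes a stabilized digraph whose leaders are extremists and form a given fraction of the population.

Finally, we show that this inequality is sharp as $\epsilon\to0$. Every interval that satisfies it strictly is swept, to any prescribed accuracy, from an open set of initial conditions of a large population. Almost all agents follow the norm. In particular, the clustering regime of [4] need not be close to a steady state.

The use of stationary agents as anchors, and of strict confidence inequalities to make a cycle robust, also appears in [7]–[9]. Assembling an averaging system from small devices follows the approach of [5]. The new ingredient is that the velocity of the norm can act as a clock for identical agents.

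Section II recalls the model, and Section III states the problem. Section IV contains the results and proofs. Section V gives examples, and Section VI concludes.

## II. Preliminaries

*Notations:* The mean of $x_1,\dots,x_n$ is $\bar x$. The *swing* of a bounded sequence is the difference between its upper and lower limits.

### A. Antiperiodic Sequences

Given an integer $P>0$, a sequence $f$ on $\mathbb Z$ is *antiperiodic* if $f(t+P)=-f(t)$. Let $\sigma$ be the antiperiodic sequence equal to $1$ for $1\le t\le P$. If $f$ is antiperiodic and $f(t)=f(t-1)$ for $q<t\le P$, then

$$f(t)=\sum_{r=0}^{q-1}\tfrac12\big(f(r+1)-f(r)\big)\,\sigma(t-r),\tag{1}$$

because both sides are antiperiodic and have the same increments.

### B. The Opinion–Action Coevolution Model

Agent $i\in\{1,\dots,n\}$ has an opinion $x_i\in[0,1]$ and an action $y_i\in[0,1]$. Its neighbor set is $\mathcal N_i(t)=\{j\ne i:|x_i(t)-y_j(t)|\le\epsilon\}$, and

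$$x_i(t+1)=\frac{x_i(t)+\sum_{j\in\mathcal N_i(t)}y_j(t)}{|\mathcal N_i(t)|+1},\qquad y_i(t+1)=\phi x_i(t+1)+(1-\phi)\bar y(t).\tag{2}$$

Throughout, $\epsilon>0$ and $\phi\in(0,1)$. Let $\Theta(t)$ be the set of agents without neighbors. The digraph structure *stabilizes* in the sense of [4] exactly when $\Theta(t)$ is eventually a constant set $\Theta$. Its members are the *leaders*, and the other agents are *followers*.

**Theorem 1** (Theorem 3 in [4]). *Suppose that the digraph structure stabilizes. If $\Theta=\emptyset$, the model reaches consensus. Otherwise, all opinions and actions approach the convex hull of the leaders' opinions.*

## III. Problem Statement

### A. Reduced Representation

We call $m(t)=\bar y(t-1)$ the *social norm*. Write $\delta(t)=m(t)-m(t-1)$ and $u_i=x_i-m$. For $t\ge1$,

$$y_i(t)=\phi x_i(t)+(1-\phi)m(t),\qquad \delta(t+1)=\phi\,\bar u(t).\tag{3}$$

Thus $(\mathbf x,m)$ is a state vector, and the convex hull of its entries never grows. An agent $j\ne i$ is a neighbor of $i$ if and only if $|u_i-\phi u_j|\le\epsilon$.

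### B. The Range of the Norm

Let $a=\liminf m(t)$, $b=\limsup m(t)$ and $s=b-a$. We ask which intervals $[a,b]$ occur under the following assumptions.

**(A1)** The digraph structure stabilizes, the leaders' hull is $[0,1]$, and $|\Theta|\ge\rho n$, where $\rho\in(0,1]$.

**(A2)** The leaders are extremists: the opinion of each leader is eventually at least as large as all actions, or eventually at most as large as all actions.

The answer involves the quantities

$$L_-=(1-\phi)a,\qquad L_+=\phi+(1-\phi)b,\qquad s^*=\frac{1-\phi}{3-\phi},$$

$$\Psi(a,b)=(L_+-a)(b-L_-)-a(1-b).$$

Expanding gives $\Psi=s^2+\phi s(1-s)-(1-\phi^2)a(1-b)$. Since $0\le a(1-b)\le(1-s)^2/4$,

$$\frac{3-\phi}{2}\,(s-s^*)\Big(s+\frac{(1+\phi)(1-s)}2\Big)\le\Psi(a,b)\le s.\tag{4}$$

The left inequality is an equality when $a=1-b$.

## IV. Swing Analysis

We first prove the upper bounds (Theorem 2 and Proposition 1). We then reduce the construction of cycles to a finite design problem (Lemma 2) and build its components (Lemmas 3–6). These are assembled in Proposition 2, and Theorem 3 states the sharp result.

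### A. Upper Bounds

**Lemma 1.** *For all large $t$, $|\delta(t)|\le2\epsilon$ and $|\bar u(t)|\le2\epsilon/\phi$.*

*Proof.* By (2), each opinion moves by at most $\epsilon$ per step. By (3), $\delta(t+1)=(1-\phi)\delta(t)+\phi(\bar x(t)-\bar x(t-1))$. Hence $\limsup|\delta(t)|\le\epsilon$, and the second claim follows from (3). ∎

**Theorem 2.** *Let $K=4n/(\phi(1-\phi))$. Along every trajectory, the norm and all opinions and actions have swing at most $K^{n^2}\epsilon$.*

*Proof.* Fix a time $t_0$ at which Lemma 1 applies. There are fewer than $n^2$ distances $|x_i(t_0)-y_j(t_0)|$ with $i\ne j$. Hence, for some $r=K^k\epsilon$ with $0\le k<n^2$, none of them lies in $(r,Kr]$. Call $j$ *close* to $i$ if this distance is at most $r$. We show that the swings are at most $Kr$.

**Case (i).** Every agent has a close agent. Then $\max_i|u_i(t_0)|\le r/(1-\phi)$. All later states lie in an interval of length $2r/(1-\phi)\le Kr$.

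**Case (ii).** Some agent $i_0$ has no close agent. Put $H=Kr/2$ and $H'=H-r/(1-\phi)$. We claim that, for $t\ge t_0$,

$$|x_i(t)-x_i(t_0)|\le H\ \text{ for all }i,\qquad x_{i_0}(t)=x_{i_0}(t_0),\qquad|m(t)-m(t_0)|\le H'.$$

Assume this at time $t$. Each action is then within $\phi H+(1-\phi)H'=H-r$ of its value at $t_0$. If $j\neq i$ is not close to $i$, then $|x_i(t)-y_j(t)|>Kr-2H+r\ge\epsilon$. So every neighbor of $i$ is close to $i$, and its action is within $H$ of $x_i(t_0)$. This gives the first two claims at time $t+1$. Moreover,

$$|\bar x(t)-m(t_0)|\le(1-1/n)H+2r/\phi\le H',$$

so (3) gives the third. ∎

**Proposition 1.** *Assume (A1), and assume either (A2) or $s>\phi/(1-\phi)$. There is a constant $C$, depending only on $\phi$, such that*

$$\Psi(a,b)\le C\sqrt{\epsilon/\rho},\qquad s\le s^*+2C\sqrt{\epsilon/\rho}.$$

*Proof.* The second bound follows from the first and (4). Put $\eta=\sqrt{\epsilon/\rho}$ and $E=\epsilon/(1-\phi)$. By (4), we may assume $s>4\eta$ and $\eta<(1-\phi)^2/7$. In particular, $2\epsilon\le\eta$. Only large times are considered.

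*Location of the leaders.* We claim that all leaders lie in $[0,L_-]\cup[L_+,1]$. The leaders at $0$ and $1$ have actions $(1-\phi)m$ and $\phi+(1-\phi)m$, so the claim is immediate under (A2).

These two actions move by at most $2\epsilon$ per step. They cannot pass another leader without giving it a neighbor. Hence no leader lies in $(L_-,(1-\phi)b)$ or in $(\phi+(1-\phi)a,L_+)$. If $s>\phi/(1-\phi)$, these intervals overlap, and the claim follows again.

*Location of the followers.* Every follower $i$ has some $j$ with $|u_i-\phi u_j|\le\epsilon$. Iterating, we either reach a leader or continue forever. Thus each $u_i$ is within $E$ of $0$ or of one of the *bands*

$$U_k^+=\phi^k[L_+-m,\,1-m],\qquad U_k^-=\phi^k[-m,\,L_--m],\qquad k\ge0.$$

*One upward crossing.* Choose $t_0<t_1$ such that $m(t)\in[a+\eta,b-\eta]$ on $[t_0,t_1]$, with $m(t_0)\le a+2\eta$ and $m(t_1)\ge b-2\eta$. The gap between $U_k^+$ and $U_{k+1}^+$ is $\phi^k(1-\phi)(b-m)$. The gap between $U_k^-$ and $U_{k+1}^-$ is $\phi^k(1-\phi)(m-a)$. So, during the crossing, $U_k^\pm$ is at distance at least $\phi^k(1-\phi)\eta$ from $0$ and from all other bands.

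Call $U_k^\pm$ *separated* if this lower bound exceeds $7E$, that is, if

$$\phi^k>\chi_0:=7\rho\eta/(1-\phi)^2.$$

In one step, $u_i$ moves by at most $3\epsilon$ and a band endpoint by at most $2\epsilon$. Since $2E+5\epsilon\le7E$, an agent within $E$ of a separated band at one time of the crossing is so throughout. All other agents satisfy $|u_i|\le\chi_0+E$.

Let $W_\pm$ be the sum of $\phi^k/n$ over the agents attached to separated bands $U_k^\pm$. Since $\chi_0<1$, every leader contributes $1/n$, so $W_++W_-\ge\rho$. We have

$$\bar u(t_0)\ge W_+(L_+-m(t_0))-W_-m(t_0)-\chi_0-E,$$

$$\bar u(t_1)\le W_+(1-m(t_1))+W_-(L_--m(t_1))+\chi_0+E.$$

Put $\theta=W_+/(W_++W_-)$, $X=L_+-a$ and $Y=b-L_-$. Lemma 1 gives

$$\theta X\le(1-\theta)a+e,\qquad(1-\theta)Y\le\theta(1-b)+e,$$

where $e=2\eta+(\chi_0+E+2\epsilon/\phi)/\rho$ is at most $\eta$ times a function of $\phi$. Substituting each inequality into the other yields

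$$\theta XY\le\theta a(1-b)+2e,\qquad(1-\theta)XY\le(1-\theta)a(1-b)+2e.$$

Their sum is $\Psi(a,b)\le4e$. ∎

**Remark 1.** Requiring the hull to be $[0,1]$ is a normalization. Any nondegenerate hull can be mapped affinely onto $[0,1]$, with $\epsilon$ rescaled. Theorem 1 then gives $0\le a\le b\le1$, and the proof applies unchanged.

### B. Periodic Templates

A *template* consists of a $2P$-periodic sequence $m(t)\in(0,1)$, with increments $\delta(t)$, and finitely many *groups*. Each group $g$ has:

- a *depth* $k_g\in\{0,\dots,Q\}$;
- a *weight* $q_g>0$;
- an *influence* $\omega_g\ge0$, positive for at least one group;
- a $2P$-periodic *position* $\lambda_g(t)$.

Define the lag at depth $k\geq1$ by

$$\ell_k(t)=(1-\phi)\phi^{-k}\sum_{r=0}^{k-1}\phi^r\delta(t-r).$$

The *window* of a group $g$ of depth $k\ge1$ is the interval with center $\lambda_g(t)-\ell_k(t)$ and radius $\epsilon\phi^{-k}$. The group *sees* the groups of depth $k-1$ in its window. We require the following at all times.

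**(T1)** Groups of depth $0$ have constant positions. Any other group $g$ sees at least one group, and $\lambda_g(t+1)$ is the weighted mean of the positions it sees at time $t$. No group of depth $k_g-1$ is at an endpoint of its window. If $g$ sees several groups, they all have zero influence.

**(T2)** With $C_{-1}=\sum_g\omega_g\phi^{-k_g-1}$ and $C_r=\sum_{g:\,k_g>r}\omega_g(\phi^{r-k_g}-1)$ for $r\ge0$,

$$\sum_g\omega_g\big(\lambda_g(t)-m(t)\big)=\sum_{r=-1}^{Q-1}C_r\,\delta(t-r).$$

**(T3)** We have $|\delta(t)|\le\epsilon$. For some $\chi>(2Q+1)\epsilon\phi^{-Q-1}$, all positions lie in

$$[0,\,(1-\phi)m(t)-\chi]\cup[\phi+(1-\phi)m(t)+\chi,\,1].$$

To a group of depth $k$ we assign the opinion

$$x_g(t)=\phi^k\lambda_g(t)+B_k(t),\qquad B_k(t)=(1-\phi)\sum_{r=0}^{k-1}\phi^rm(t-1-r),$$

and the action $y_g=\phi x_g+(1-\phi)m$. Both lie in $[0,1]$.

**Lemma 2.** *Given a template and a tolerance, let group $g$ contain $\lceil\omega_g\phi^{-k_g}M^2+q_gM\rceil$ agents, with $M$ sufficiently large. Then the initial condition $(x_g(0),y_g(0))$ has a neighborhood in $[0,1]^{2n}$ from which every trajectory satisfies the following:*

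1. *The neighbors of an agent are always the members of the groups that its group sees.*
2. *The state stays within the tolerance of $(x_g(t),m(t))$.*
3. *The state converges exponentially to a $2P$-periodic trajectory.*

*Proof.* If $g$ has depth $k$ and $g'$ has depth $k-1$, then $y_{g'}(t)=\phi^k\lambda_{g'}(t)+B_k(t+1)$. Therefore

$$y_{g'}(t)-x_g(t)=\phi^k\big(\lambda_{g'}(t)-\lambda_g(t)+\ell_k(t)\big).$$

This is smaller than $\epsilon$ in absolute value if $g$ sees $g'$, and larger otherwise. Also, $x_g(t+1)$ is the weighted mean of the actions seen.

Next,

$$x_g(t)-m(t)=\phi^k\big(\lambda_g(t)-m(t)\big)-\sum_{r=0}^{k-1}(\phi^r-\phi^k)\delta(t-r),\tag{5}$$

and the last sum is at most $Q\epsilon$ in absolute value. The intervals $\phi^k[\phi(1-m)+\chi,1-m]$ and $-\phi^k[\phi m+\chi,m]$, for $0\le k\le Q+1$, are at mutual distance at least $\phi^{Q+1}\chi$. Hence (T3) gives $|x_g-y_{g'}|>\epsilon$ whenever $k_{g'}\ne k_g-1$.

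As $M\to\infty$, the population shares tend to numbers $p_g$ proportional to $\omega_g\phi^{-k_g}$. By (5), condition (T2) says that $\delta(t+1)=\phi\sum_gp_g(x_g(t)-m(t))$.

With the template's neighbor sets, (2)–(3) form a periodic linear recursion for $(\mathbf x,m)$. By the above, the template satisfies it up to a defect that tends to $0$ as $M\to\infty$. The defect vanishes for agents of depth $0$.

Put $E_k=1-\frac12(\phi/2)^k$. Use the maximum norm in which opinions of depth $k$ are divided by $E_k$ and $m$ is unscaled. We have

$$\phi E_{k-1}+1-\phi<E_k,\qquad\phi E_Q+1-\phi<1,$$

and a follower gives weight at most $1/2$ to itself. So one step leaves the coordinates of depth $0$ unchanged and bounds all other scaled coordinates by $c$ times the previous norm. Here $c<1$ does not depend on $M$.

Take a ball around the template, small enough to preserve all neighbor sets. For large $M$, a trajectory starting near its center never leaves it. This proves the first two claims. The difference between the states at times $t+2P$ and $t$ obeys the same recursion and vanishes at depth $0$. It therefore decays like $c^t$. ∎

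### C. Building Blocks

The norm will rise and fall at almost constant speed. *Sensors* detect a slight acceleration and start moving at prescribed times. A row of sensors forms a *conveyor*, which transports a group over a distance independent of $\epsilon$. *Switches* reverse the motion, and a *trimmer* makes (T2) exact.

Choose $V\in[1,1.1]$ such that

$$\Gamma=\frac92+\bar\ell+\frac5{2\phi},\qquad\text{where }\ \bar\ell=\frac{V(1+\phi)}\phi,$$

is not an integer. Note that $\bar\ell<5/(2\phi)$. For a large integer $\Lambda$, put

$$R=\Lambda+\frac52,\qquad\kappa=\frac\epsilon{\phi R},\qquad v=\frac{\phi V\kappa}{1-\phi}.$$

Let $\delta$ be antiperiodic, with

$$\delta(t)=v(1+\zeta t),\qquad1\le t\le P.\tag{6}$$

The parameter $\zeta>0$ is chosen after all the other parameters of the template. Values in the limit $\zeta\to0$ are called *nominal*. Let $\mu$ be the antiperiodic sequence with increments $v\sigma(t)$. It ranges from $-vP/2$ to $vP/2$.

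A *device* is a finite family of groups that satisfies (T1) for all small $\zeta>0$ and whose positions have nominal limits. Devices can be translated. Influences are zero until Section IV-D.

In Lemma 3 and in the proofs of Lemmas 4 and 5, lengths are measured in units of $\kappa$. A window of depth $k$ then has radius $R_k=R\phi^{1-k}$. Nominally, $\ell_1=V\sigma$ and $|\ell_2|\le\bar\ell$, with $\ell_2(t)=\bar\ell$ for $2\le t\le P$. The symbol $o(1)$ refers to $\Lambda\to\infty$ and is uniform in $P$ and $t$.

**Lemma 3** (Sensors). *Let $d$ be a positive multiple of $10$, and put $h=2d+12$ and $D=d+3/2$. Let $\Lambda$ be a large multiple of $h$. For each $j$ in a finite set of integers, either declare $j$ idle or choose release times $t_j,t_j'\in\{1,\dots,P-2d-1\}$.*

*There is a device whose groups of depth $1$ have nominal positions $jh+f(\xi_j(t))$. Here $f(\xi)=\xi+o(1)$ is odd and independent of $j$. If $j$ is idle, then $\xi_j\equiv D$. Otherwise:*

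- *$\xi_j=D$ for $1\le t\le t_j$;*
- *$\xi_j$ then runs through $d,d-1,\dots,-d$ and arrives at $-D$ at time $t_j+2d+2$;*
- *$\xi_j$ stays at $-D$ until time $P+t_j'$ and then returns in the same way.*

*Proof.* Place groups of depth $0$, called atoms, at the following points and at all their translates by multiples of $h$:

- weight $2$ at each integer $i$ with $|i|<d$ and $i\bmod10\in\{3,\dots,7\}$;
- weight $3$ at $\pm(D-V+5/2)$, called the right and left *latches* of cell $0$;
- weight $6$ at $h/2$.

This configuration is symmetric and has weight $h$ per period. Let $G(z)$ be the signed weight between $0$ and $z$.

Unless $z$ is an atom, the atoms in $(z-\Lambda,z+\Lambda)$ have total weight $2\Lambda$ and mean $G(z)$. Indeed, this holds at $z=0$, and passing an atom of weight $q$ moves that weight by $2\Lambda$.

The window $[z-R,z+R]$ consists of such an interval centered at $z-5/2$, together with weight $G(z+5/2)-G(z-5/2)$ near $z+\Lambda$. For bounded $z$, its mean is therefore $F(z)+o(1)$, where

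$$F(z)=\tfrac12\big(G(z-5/2)+G(z+5/2)\big).$$

The function $F$ is odd. It rounds $z$ to the nearest integer for $|z|<D-V$, and it equals $D$ on $(D-V,D+2)$. Each interval on which $F$ is constant corresponds to a fixed set of visible atoms.

The stated motion follows the rule $\xi\mapsto F(\xi-V\sigma(t))$. All its window centers are at distance at least $0.3$ from the jumps of $F$, except for $\pm(D-V)$. These two centers occur while a sensor waits for its release. We resolve them by shifting the latches.

Let $\beta_j^\pm$ be the shifts of the two latches of cell $j\in\mathbb Z$. Let $jh+D_j$ be the mean, after shifting, of the atoms originally visible from the center $jh+D$. For $1\le t\le P$, a sensor resting there has window center $jh+D_j-V(1+\zeta t)$. It loses its rightmost latch when this center falls below $jh+D-V+\beta^+_{j+\Lambda/h}$. Impose

$$\beta^+_{j+\Lambda/h}=D_j-D-V\zeta\,(t_j-\tfrac12),\tag{7}$$

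together with the mirror equations for the left latches and the times $t'_j$. For idle and unused cells, take $t_j=t_j'=P+1$. Then the latch is strictly inside the window before time $t_j$ and strictly outside at time $t_j$. An idle sensor never loses it.

The right side of (7) is affine in the shifts. Its coefficients are nonnegative, with sum $6/h+o(1)<1/2$. So the system has a unique bounded solution. This solution is affine in $\zeta$ and has size $o(1)+O(\zeta P)$, so all other window conditions are preserved.

At $\zeta=0$, uniqueness makes the shifted configuration periodic and symmetric. This gives the claims on $f$. Finally, discard the atoms that are never seen. ∎

A *copy* of a group is a group one level deeper whose position repeats that of its parent one step later. Below, each parent is the only group of its depth in its device. Its steps and the relevant lags are bounded as $\Lambda\to\infty$. Copies therefore satisfy (T1) for large $\Lambda$.

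**Lemma 4** (Conveyor). *Let $d>\Gamma$ and $h$ be as in Lemma 3, let $N\ge2$ be an integer, and put $Q_0=3h+2N$ and $\gamma=(1-\phi)h/(\phi VN)$. Let $\Lambda$ be a large multiple of $h$ with $\Lambda/(\phi h)$ sufficiently close to an integer, and let $P$ be large.*

*For any $A$, there is a device within distance $\gamma vP/2+O(\epsilon)$ of $A$ that has $N$ output groups of depth at most $Q_0$. Their mean nominal position is*

$$A+\gamma\mu(t)+\kappa\sum_{r=0}^{Q_0-1}e_r\,\sigma(t-r),\qquad|e_r|\le h.\tag{8}$$

*Proof.* Write $R_2=Zh+5/(2\phi)+o(1)$, where the integer $Z$ tends to infinity. Put $L=\lfloor(P-2h)/N\rfloor-1$ and $S=L+2Z-1$. Use sensors $0,\dots,S$ of equal weight, with

$$t_j=(j+1)N\quad(j<L),\qquad t_j=P-h\quad(j\ge L),\qquad t_j'=t_{S-j}.$$

Add one group of depth $2$, the *carrier*, with position $c(t)$. We check its window conditions nominally. They are strict, so they persist for small $\zeta$.

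Say that the carrier is in state $i$ if it has just averaged sensors $i,\dots,i+2Z-1$. It starts in state $0$. At $t=1$ all sensors are at rest, and it remains in state $0$ because $h/2>\Gamma$.

Before time $P-h$, at most $h$ of the sensors it averages have been released. In state $i$, its position is therefore $(i+Z-\frac12)h+D+o(1)$. For $t\ge2$, its window is, up to $o(1)$,

$$\big[\,ih-\Gamma,\ \ (i+2Z)h-\Gamma+5/\phi\,\big].$$

For $i<L$, it keeps seeing the same sensors until $\xi_i<-\Gamma$. This first happens at time $t_i+c_0$, where $c_0=d+1+\lceil\Gamma\rceil<h-2$.

The carrier then averages sensors $i+1,\dots,i+2Z-1$ and advances by $h/2+o(1)$. The right end of its window becomes

$$(i+2Z)h+D+\frac5{2\phi}-\bar\ell+o(1).$$

Since $\bar\ell<5/(2\phi)$, it now sees exactly the sensors $i+1,\dots,i+2Z$ and enters state $i+1$. As $N\ge2$, this is in time for the next loss.

By time $P-h$, the carrier is in state $L$, and all sensors $j<L$ have arrived. The remaining sensors then move together, by at most $3/2+o(1)$ per step. Since $h/2>\Gamma$, the carrier sees exactly these sensors throughout. Before time $P$, the configuration is the reflection of the initial one about $Sh/2$. The second half-period mirrors the first, so $c-Sh/2$ is antiperiodic.

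For $h\le t\le LN$, the positions seen at time $t+N$ are exactly those seen at time $t$, translated by $h$. Hence

$$c(t+N)=c(t)+h\qquad\text{for }h<t\le LN.$$

Attach a chain of copies to the carrier. Take as outputs those with delays $2h+N,\dots,2h+2N-1$. Since $LN>P-2h-2N$, their mean has increment $h/N$ for $Q_0<t\le P$. All its increments are at most $h$ in absolute value.

Now $\kappa h/N=\gamma v$, so (1) gives (8) after translating the center to $A$. The device has length $(S+1)h\kappa+O(\epsilon)\le\gamma vP+O(\epsilon)$. ∎

**Lemma 5** (Switch). *Let $Q\ge3$ and $-1\le r\le Q-1$. Let $d'$ be a multiple of $10$ that is large in terms of $\phi$. Let $\Lambda$ be a large multiple of $h'=2d'+12$, and let $P$ be large.*

*For any $A$, there is a device of length $O(\epsilon)$ with an output group of depth $Q$ whose nominal position is exactly $A+J\kappa\,\sigma(t-r)$. The constant $J$ equals $d'/4+o(1)$.*

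*Proof.* Apply Lemma 3 with $d'$. Use one moving sensor, in cell $0$. Let it arrive at $-d'-3/2$ at time $T=P+2-Q+r$, and at $d'+3/2$ at time $T+P$. This is allowed because $T\le P+1$.

An *anchor* at a point is a pair of idle sensors within $2h'$ of it, with total weight $1$ and nominal weighted mean equal to that point. Place anchors at

$$A_1=R_2+d'+1-\bar\ell,\qquad A_2=A_1+R_3-d'.$$

Put one group of depth $2$ on each anchor. Since $R_3-R_2\to\infty$, neither sees the other anchor. The second group stays at $A_2$, and we give it weight $1$. We call the first group the *relay*.

Give the moving sensor weight $J_1/R_2$, where $J_1=2d'+2-2\bar\ell$. The relay has two states:

- After seeing the moving sensor, it is at $A_1-J_1+o(1)$. The left end of its window is $-d'-1+\bar\ell-\ell_2(t)+o(1)$.
- After not seeing it, the relay is exactly at $A_1$. The left end of its window is $d'+1-\bar\ell-\ell_2(t)$.

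In either state, the relay sees the sensor at $d'+3/2$ and does not see it at $-d'-3/2$. During the descent, $\ell_2=\bar\ell$, so the sensor stays visible until it arrives. During the ascent, $\ell_2=-\bar\ell$, so it stays invisible until it arrives. Thus the relay is at $A_1$ precisely for $T+1\le t\le T+P$, modulo $2P$.

Give the relay weight $d'/(2R_3)$, and add a group of depth $3$ near $A_2$. Its position is either $A_2$ or $A_2-d'/2+o(1)$. For large $d'$, the left end of its window is then strictly between the two states of the relay. So it sees the relay precisely when the relay is at $A_1$.

This group therefore takes exactly two values, the lower one for $T+2\le t\le T+P+1$. Its copy of depth $Q$ is low for $P+1+r\le t\le2P+r$, as required. ∎

**Lemma 6** (Trimmer). *Let $vP\le1$, let $0<\alpha<\kappa/2$, and let $\Lambda$ be large. For small $\zeta$, every $2P$-periodic sequence $\lambda$ sufficiently close to*

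$$A-\alpha\big(\mu(t-1)+\sigma(t-1)\big)\tag{9}$$

*is the position of a group of depth $1$ satisfying (T1), for suitable groups of depth $0$ within $O(\epsilon)$ of $A$.*

*Proof.* First take $\zeta=0$ and $\lambda$ equal to (9). For $1\le t\le P$, the window centers $\lambda(t)-V\kappa$ and the targets $\lambda(t+1)$ are strictly decreasing and smaller than $A$. In the second half-period they are reflected about $A$.

So the $2P$ centers can be listed as $z_1<\dots<z_{2P}$, with corresponding targets $w_1<\dots<w_{2P}$. This property survives small perturbations.

Put one group of depth $0$ at $w_1$. For $k\ge2$, put another at $\epsilon/\phi+(z_{k-1}+z_k)/2$. The window centered at $z_k$ contains exactly the first $k$ groups. For $k\geq2$, the $k$th group lies to the right of $w_k$. Positive weights can therefore be chosen successively so that the first $k$ groups have mean $w_k$. ∎

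### D. Main Results

**Proposition 2.** *Let $0<a<b<1$ satisfy $\Psi(a,b)<0$, and let $\eta>0$. There are $\rho,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0]$, there are $n$ and a nonempty relatively open set of initial conditions in $[0,1]^{2n}$ from which:*

1. *The set $\Theta(t)$ is constant, $|\Theta|\ge\rho n$, and (A2) holds.*
2. *The extreme leaders are within $\eta$ of $0$ and $1$, and exactly there for some initial conditions in the set.*
3. *The state converges exponentially to a periodic trajectory.*
4. *The lower and upper limits of the norm are within $\eta$ of $a$ and $b$.*
5. *At least $(1-\eta)n$ agents keep their opinions and actions within $\eta$ of the norm for all $t\ge1$.*

*Proof.* *Location of the conveyors.* Since $\Psi(a,b)<0$, there is $\theta\in(0,1)$ with

$$\frac{b-L_-}{1-b}<\frac\theta{1-\theta}<\frac a{L_+-a}.$$

Equivalently, $[a,b]$ lies in $(\theta L_+,\ \theta+(1-\theta)L_-)$. Map this open interval affinely and increasingly onto $(L_+,1)$ and onto $(0,L_-)$. Let $I_+$ and $I_-$ be the images of $[a,b]$, with midpoints $A_\pm$ and lengths $\gamma_\pm^0s$. Then

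$$\theta A_++(1-\theta)A_-=\frac{a+b}2,\qquad\theta\gamma_+^0+(1-\theta)\gamma_-^0=1.$$

Fix $\chi>0$ such that both $I_\pm$ lie in $O=(0,L_--2\chi)\cup(L_++2\chi,1)$.

Choose a large $d$ and integers $N_\pm\ge2$ so that the slopes $\gamma_\pm$ of Lemma 4 slightly exceed $\gamma_\pm^0$. Define $\nu>0$ by

$$\theta\gamma_++(1-\theta)\gamma_-=1+4\nu.$$

We make the excess so small that $4\nu<\min\{\chi,\eta/2\}$, and that the closed intervals with centers $A_\pm$ and lengths $\gamma_\pm s$ lie in $O$. Let $Q_0$ be the larger of the two values given by Lemma 4.

The remaining parameters are chosen in the order $Q>Q_0$, $d'$, $\Lambda$, $\epsilon$, $\zeta$. The integer $\Lambda$ is a large multiple of $hh'$ with $\Lambda/(\phi h)$ close to an integer. Such values exist by Dirichlet's approximation theorem. We take $P=\lfloor s/v\rfloor$, which tends to infinity as $\epsilon\to0$, and $\alpha=\kappa/4$.

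*The groups.* We use the following:

- Two conveyors centered at $A_+$ and $A_-$. Their outputs share equally the influences $\theta$ and $1-\theta$, respectively.
- One switch for each $r=-1,\dots,Q-1$, whose output has influence $\nu_r$.
- One constant group of depth $Q$, obtained by repeatedly copying a group of depth $0$, with influence $\nu-\sum_r\nu_r$.
- One trimmer, with influence $\nu$.
- Two groups of depth $0$ at $0$ and $1$, each with influence $\nu(1-\alpha/2)$.

The switches, the constant group and the trimmer are placed at distinct fixed points of $O$, away from the conveyors. Window radii and lags are $O(\epsilon)$, so different devices do not see each other when $\epsilon$ is small. A group of positive influence is seen only by its own copy, if any.

*The nominal balance.* The total influence is $W=1+4\nu-\nu\alpha\le2$. Use (8), (9) and $\mu(t-1)=\mu(t)-v\sigma(t)$. For a constant $m_0$,

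$$\sum_g\omega_g\lambda_g(t)=W\big(m_0+\mu(t)\big)+\kappa\sum_{r=-1}^{Q-1}(J\nu_r+\tilde e_r)\,\sigma(t-r).$$

Here $|m_0-(a+b)/2|\le4\nu$ and $|\tilde e_r|\le h+1$. Moreover, $\tilde e_r=0$ unless $0\le r<Q_0$. Thus (T2) holds nominally for $m=m_0+\mu$ if

$$J\nu_r=\frac{\phi V}{1-\phi}\,C_r-\tilde e_r,\qquad-1\le r\le Q-1.\tag{10}$$

The total influence at depth $Q$ is $\nu$, so the numbers $C_r$ do not depend on the $\nu_r$. They satisfy

$$\nu(\phi^{r-Q}-1)\le C_r\le2\phi^{-Q-1}.$$

For large $Q$, every right side of (10) is therefore positive. For large $d'$, the solution of (10) then satisfies $\sum_r\nu_r<\nu$. So all influences are nonnegative.

*The exact balance.* For $\zeta>0$, let $m-m_0$ be the antiperiodic sequence with increments (6). Lemmas 3–5 provide the conveyors and switches. Define the trimmer's position by (T2). It tends to (9) as $\zeta\to0$, so Lemma 6 realizes it for small $\zeta$. The groups added by that lemma have zero influence and do not affect (T2).

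For small $\zeta$, the norm stays in $(a-\chi,b+\chi)$, and all positions lie in $O\cup\{0,1\}$. Also, $v<\epsilon$ for large $\Lambda$. Hence (T3) holds for small $\epsilon$, and we have a template.

*Conclusion.* Apply Lemma 2 with a small tolerance. The leaders are the agents of depth $0$, and (T3) implies (A2). Their limiting share is at least $\nu\phi^Q/2$, so we may take $\rho=\nu\phi^Q/4$. Since $s-v<vP\le s$, claims 1–4 follow.

The groups of depth $Q$ contribute $\nu\phi^{-Q}$ to $\sum_g\omega_g\phi^{-k_g}$. All other groups contribute at most $2\phi^{-Q_0}$. By (5), the template opinions and actions at depth $Q$ are within $\phi^Q+Q\epsilon$ of the norm. Taking $Q$ large enough at the outset gives claim 5. ∎

Let $S(\epsilon,\rho)$ be the supremum of the swing of the norm, over all $n$ and all trajectories satisfying (A1) and (A2).

**Theorem 3.** *For every $\phi\in(0,1)$,*

$$\lim_{\rho\to0}\ \liminf_{\epsilon\to0}S(\epsilon,\rho)=\lim_{\rho\to0}\ \limsup_{\epsilon\to0}S(\epsilon,\rho)=\frac{1-\phi}{3-\phi}.$$

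*If $\phi\le1/5$, the same holds when (A2) is omitted from the definition of $S(\epsilon,\rho)$.*

*Proof.* The upper bound follows from Proposition 1. By (4), an interval centered at $1/2$ with length $s<s^*$ has $\Psi<0$. Since $S(\epsilon,\rho)$ is nonincreasing in $\rho$, Proposition 2 gives the lower bound.

If $\phi\le1/5$, then $\phi/(1-\phi)\le1/4<2/7\le s^*$. So Proposition 1 applies without (A2) to every trajectory that satisfies (A1) and has $s>s^*$. ∎

**Remark 2.** By Theorem 2, the population in Proposition 2 must grow as $\epsilon\to0$ whenever $2\eta<b-a$. The open sets constructed here are small, and their initial actions differ from the initial opinions. We make no claim about the random initial conditions simulated in [4].

## V. Illustrative Examples

The following examples are direct evaluations of the formulas above.

Take $\phi=1/2$, the value used in the simulations of [4]. Then $s^*=1/5$. For $[a,b]=[0.41,0.59]$, we have $\Psi=0.385^2-0.41^2<0$. One may take $\theta=1/2$, which gives $I_-=[0.0125,0.1925]$ and $I_+=[0.8075,0.9875]$. For every sufficiently small $\epsilon$, some population thus has a norm that travels between about $0.41$ and $0.59$ forever, followed by $99\%$ of the agents.

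The interval $[0.11,0.29]$ has the same length, but $\Psi=0.535\cdot0.235-0.11\cdot0.71>0$. Under (A1) and (A2), it is excluded when $\epsilon/\rho$ is small.

Finally, $s^*$ increases to $1/3$ as $\phi\to0$, although the norm is constant at $\phi=0$ [4, Lemma 4]. In the limit of Theorem 3, stronger conformity allows larger swings.

## VI. Conclusions and Future Work

This paper measured the motion that can persist inside the leaders' convex hull. For a fixed population, it is at most proportional to the confidence threshold. For large populations, it need not vanish with the threshold. With a stabilized digraph and a nonvanishing fraction of extremist leaders, the largest possible swing of the norm tends to $(1-\phi)/(3-\phi)$ of the hull, in the sense of Theorem 3.

It remains open whether larger swings can be produced by moderate leaders when $\phi>1/5$, by a vanishing fraction of leaders, or by a digraph that never stabilizes. The smallest population that sustains a given swing is also unknown.
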